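# WHICH TASKS CAN AN ADAPTER FIT? YOUNG DIAGRAMS AND THE OPTIMALITY OF GLOBAL FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adapters are often compared by the weight updates they can represent, and by this test different designs tend to be incomparable. We compare them by capacity: the number of independent output directions they control on a linearized task, with generic input and output bases in each module. We characterize this number for every analytic adapter and every task. Each of the two carries a set of Young diagrams, and the capacity is exactly the size of the largest diagram they share. We then prove an inverse theorem: up to an absolute constant, worst-case capacity is small only when the adapter's tangent space in some module lies in that of a low-rank adapter plus a few extra directions. Global Factorized Adaptation (GFA) avoids this obstruction. In the layouts proposed for it, at every global rank and on every task, GFA attains at least 0.31 times the capacity of any adapter with the same budget. With 3.7M parameters it has full capacity on every task with 980,000 examples, whereas the corresponding number for LoRA is exactly 288. We also give conditions under which its tangent kernel is spectrally close to that of full fine-tuning.

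## 1 INTRODUCTION

Low-rank adaptation (LoRA) (Hu et al., 2022) limits the rank of each module update, and many later methods are designed to remove that limit at the same budget. GFA (Anonymous, 2026), a configuration of SuperLoRA (Chen et al., 2024), does so by cutting one low-rank matrix into pieces and reshaping them. Its authors prove that the pieces are generically full rank under an arithmetic condition on the layout.

That result leaves the benefit of reshaping open. Adding a trainable multiple of the identity also makes LoRA full rank, at the price of one parameter and with almost no gain in what it can fit. Comparing representable sets does not decide the matter either, because the same paper shows that neither GFA nor LoRA contains the other. Fine-tuning, however, only needs some update that produces the desired outputs. This suggests a different question:

*Which property of an adapter determines the tasks it can fit, and does a reshaped global factorization use its parameters as well as any adapter can?*

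We answer both parts for linearized networks in generic bases. The only requirement on the example gradients is linear independence. In particular, they may be confined to a few input and output directions. Our main contributions are:

- We give an exact formula for the capacity of any adapter on any task, and a necessary and sufficient condition for one adapter to be at least as good as another on all tasks (Theorem 4.1).
- We show that proximity to LoRA is the only cause of small worst-case capacity, with constants independent of width, depth, and budget (Theorem 4.3).
- We prove that GFA is optimal up to a constant on every task, even at global rank one (Theorem 4.5), and give a well-conditioned version at larger ranks (Theorem 4.7).

## 2 RELATED WORK

**Comparisons in weight space.** Zeng & Lee (2024) bound the LoRA rank needed to represent a target network. Anonymous (2026) and Li et al. (2026) compare adapters through ranks, dimensions, and containment of images, and find many incomparable pairs. We ask what these images can do on a given set of examples.

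**Linearized fine-tuning.** Malladi et al. (2023) show that LoRA approximately preserves the entries of the tangent kernel. Jang et al. (2024) obtain existence and landscape guarantees at rank of order $\sqrt n$ for $n$ scalar outputs, and Park (2026) argues for a threshold linear in the parameter count under independent Gaussian features. The square-root scale for LoRA is therefore not new. Our results cover all analytic adapters and need no feature model. A dense random subspace (Li et al., 2018) trivially has optimal capacity, so the issue is which structured adapters match it.

**Algebraic tools.** Theorem 4.1 is an application of skew Howe duality (Howe, 1995). Reduction to Young diagrams through generic bases is familiar from bipartite shifting and rigidity (Kalai et al., 2016). Theorem 4.3 involves a weighted form of slice rank (Tao, 2016). Its closest relatives compare slice rank with analytic and geometric rank (Cohen & Moshkovitz, 2021) and with subrank (Chen & Ye, 2025). Differentiating a family of constant rank is a standard device in that literature, in the spirit of Flanders (1962).

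**Sketching.** With one factor frozen, GFA resembles TensorSketch (Pagh, 2013), and Ahle et al. (2020) prove spectral guarantees for related sketches. Our proof of Theorem 4.7 combines the symmetrization argument of Rudelson (1999) with the iterated Khintchine method of Haagerup & Pisier (1993).

## 3 METHOD

**Problem setup.** Updates to $N$ modules form the space $\mathcal W=\bigoplus_{i=1}^N\mathbb R^{p_i\times q_i}$, of dimension $D$, with the Frobenius inner product. Suppose $n$ scalar outputs, one per example, have linearly independent gradients $G_1,\dots,G_n\in\mathcal W$. To first order, an update $\Delta$ changes the outputs by $(\langle G_j,\Delta\rangle)_j$, so full fine-tuning can fit any labels. We call the span $\mathcal G$ of the gradients a *task*.

An *adapter* is a real-analytic map $\Phi:\mathbb R^P\to\mathcal W$, with tangent spaces $T_\theta=\operatorname{im}d\Phi(\theta)$. For a subspace $T\subseteq\mathcal W$, write $T_i$ for its projection to module $i$. We identify $u\otimes v$ with $uv^\top$.

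**Capacity.** The group $\Gamma=\prod_i(\mathrm{GL}_{p_i}\times\mathrm{GL}_{q_i})$ changes the module bases by $(X_i)_i\mapsto(U_iX_iV_i^\top)_i$. Let $\operatorname{rank}(T,\mathcal G)$ be the rank of the inner product restricted to $T\times\mathcal G$, and define

$$\operatorname{cap}(T,\mathcal G)=\max_{g\in\Gamma}\operatorname{rank}(T,g\mathcal G),\qquad \operatorname{cap}(\Phi,\mathcal G)=\max_\theta\operatorname{cap}(T_\theta,\mathcal G).$$

Minors are analytic, so almost every $(\theta,g)$ attains the maximum. The capacity is the dimension of the set of reachable outputs, and it is at most $\min\{n,P\}$. If it is below $n$, almost no label vector can be fit, by Sard's theorem. The *worst-case capacity* is

$$\kappa_T(n)=\min_{\dim\mathcal G=n}\operatorname{cap}(T,\mathcal G),\qquad 1\le n\le D.$$

The change of basis can equally be applied once to the adapter, where it leaves the LoRA family unchanged. Some genericity is necessary: in fixed coordinates, any rank-$r$ factorization fails on a task that prescribes an $(r+1)\times(r+1)$ submatrix.

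**Global factorization.** GFA writes the $D$ coordinates, module by module and in row-major order, into an $m\times k$ matrix with $k\le D$ and $m=\lceil D/k\rceil$. It sets this matrix to $BA$, where $B\in\mathbb R^{m\times r}$, $A\in\mathbb R^{r\times k}$, and $r\le\min\{m,k\}$. Thus $P=r(m+k)$. We assume

$$q_i\le k,\qquad p_i\le k/\gcd(k,q_i)\qquad\text{for all }i.\tag{1}$$

Both layouts of Anonymous (2026) satisfy (1). Define the effective width

$$k_*=\min_i\frac{p_iq_i}{\lceil p_iq_i/k\rceil}\le k.$$

Their Qwen layout has $k=13{,}033$ and $k_*>12{,}787$, and their Llama layout has $k=18{,}770$ and $k_*>18{,}724$. In both, $m=k+1$.

Let $T_B$ be the linear space of updates obtained by fixing $B$ and varying $A$. It is the tangent space at the standard initialization $A=0$. Capacity $n$ for $T_B$ means that every label vector can be fit by linear least squares.

### 3.1 SHAPES

A *shape* is a tuple $\lambda=(\lambda^1,\dots,\lambda^N)$ of Young diagrams. That is, each $\lambda^i\subseteq[p_i]\times[q_i]$ is a set of cells closed under decreasing either coordinate. Its size $|\lambda|$ is the total number of cells, and $\mathcal E_\lambda\subseteq\mathcal W$ is the space of updates supported on them.

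A subspace $T$ *carries* $\lambda$ if $\operatorname{cap}(T,\mathcal E_\lambda)=|\lambda|$. In generic bases, its entries on $\lambda$ can then be prescribed freely. Write $\operatorname{Sh}(T)$ for the set of shapes carried by $T$, and put $\operatorname{Sh}(\Phi)=\bigcup_\theta\operatorname{Sh}(T_\theta)$.

## 4 THEORETICAL ANALYSIS

We state the results here and prove them in Appendices A–E.

**An exact formula.** Although capacity depends jointly on an adapter and a task, the two can be analyzed separately.

**Theorem 4.1** (Largest common shape)**.** *For all subspaces $T,\mathcal G\subseteq\mathcal W$,*

$$\operatorname{cap}(T,\mathcal G)=\max\{|\lambda|:\lambda\in\operatorname{Sh}(T)\cap\operatorname{Sh}(\mathcal G)\}.$$

*The same formula holds for an adapter $\Phi$, and $\operatorname{Sh}(T_\theta)=\operatorname{Sh}(\Phi)$ for almost every $\theta$. An adapter $\Phi$ has at least the capacity of $\Phi'$ on every task if and only if $\operatorname{Sh}(\Phi')\subseteq\operatorname{Sh}(\Phi)$.*

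**Corollary 4.2** (Hardest tasks)**.** *We have $\kappa_T(n)=\min_{|\lambda|=n}\operatorname{cap}(T,\mathcal E_\lambda)$. LoRA with ranks $r_i<\min\{p_i,q_i\}$ carries exactly the shapes with $(r_i+1,r_i+1)\notin\lambda^i$ for all $i$. It has full capacity on all tasks of dimension $n$ if and only if $n<\min_i(r_i+1)^2$.*

**The only obstruction.** A *cover* of module $i$ is a triple of subspaces $(U,V,Q)$ with

$$T_i\subseteq U\otimes\mathbb R^{q_i}+\mathbb R^{p_i}\otimes V+Q.$$

The first two terms form a LoRA tangent space with possibly unequal left and right ranks, and $Q$ holds the remaining directions. On an $a\times b$ block, the right side has dimension at most

$$b\dim U+a\dim V+\dim Q.\tag{2}$$

Let $\operatorname{cut}_T(n)$ be the minimum of (2) over all modules $i$, all covers, and all $a\le p_i$, $b\le q_i$ with $ab\ge n$.

**Theorem 4.3** (Inverse theorem)**.** *For every subspace $T$ and every $n\le\min_ip_iq_i$,*

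$$\tfrac1{516}\min\{n,\operatorname{cut}_T(n)\}\le\kappa_T(n)\le\min\{n,\operatorname{cut}_T(n)\}.$$

Thus, if some task leaves $T$ with at most $\eta n/516$ output directions, where $\eta<1$, then some module has a cover with

$$\dim U\le\eta p_i,\qquad\dim V\le\eta q_i,\qquad\dim U\dim V\le\eta^2n,\qquad\dim Q\le\eta n.$$

This identifies what full rank was meant to measure. The adapter must remain far from low rank after a small space of directions is discarded. The following sufficient condition is easy to check.

**Corollary 4.4** (Balanced adapters)**.** *Suppose each $T_i$ contains orthonormal matrices $X_1,\dots,X_K$ with $\|\sum_lX_lX_l^\top\|\le\gamma K/p_i$ and $\|\sum_lX_l^\top X_l\|\le\gamma K/q_i$ in operator norm. Then $\kappa_T(n)\ge\min\{n/\gamma,K\}/1032$ for $n\le\min_ip_iq_i$.*

Circulant updates and Kronecker updates $C\otimes I$ satisfy this with $\gamma=1$ and $K$ equal to their parameter count per module. Sharing matters too: if the modules have disjoint parameters, some $T_i$ has dimension at most $P/N$, so $\operatorname{cut}_T(n)\le P/N$.

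**Optimality of GFA.** GFA combines reshaping with sharing, and a direct argument gives much better constants. Call a task *narrow* if $\mathcal G_i\subseteq U_i\otimes V_i$ with $\dim U_i\le p_i/2$ and $\dim V_i\le q_i/2$ for every $i$. Let $Z_t$ be a Poisson variable with mean $t$.

**Theorem 4.5** (Capacity of GFA)**.** *Assume (1), and let every $r$ rows of $B$ be linearly independent. For every task $\mathcal G$ of dimension $n$,*

$$\operatorname{cap}(T_B,\mathcal G)\ \ge\ k_*\,\mathbb E\min\{Z_{n/k_*},r\}\ \ge\ rk_*\bigl(1-e^{-n/(rk_*)}\bigr).\tag{3}$$

*The capacity equals $n$ in each of the following cases:*

*(a) $k_*(n/k_*)^{r+1}<(r+1)!$;*

*(b) $n\le k_*\bigl(r-\sqrt{2r\ln(rk)}\bigr)$;*

*(c) the task is narrow and $n\le0.15\,rk_*$.*

The condition on $B$ holds almost surely at initialization. The last expression in (3) is at least $(1-1/e)\min\{n,rk_*\}$, which is at least $0.31\min\{n,P\}$ in both deployed layouts. Hence, **for every adapter $\Phi$ with the same budget and every task,**

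$$\operatorname{cap}(\mathrm{GFA},\mathcal G)\ge0.31\operatorname{cap}(\Phi,\mathcal G).$$

A larger budget removes the loss. By Theorem 4.1, GFA matches or exceeds, on every task, any adapter whose parameter count is at most the right side of (b). That count is $(1/2-o(1))P$ when $m\sim k\sim k_*$ and $r/\ln k\to\infty$.

**Table 1: Guaranteed sample sizes in the Qwen layout.** The largest $n$ for which every task has full capacity. LoRA values are exact. GFA values are lower bounds from Theorem 4.5(a) for $r\le35$ and from (b) otherwise.

| LoRA rank | Params | $n$ | GFA rank | Params | $n$ at least |
|---|---|---|---|---|---|
| – | – | – | 1 | 26,067 | 159 |
| 1 | 230,400 | 3 | 8 | 208,536 | 18,000 |
| 2 | 460,800 | 8 | 17 | 443,139 | 57,000 |
| 4 | 921,600 | 24 | 35 | 912,345 | 140,000 |
| 8 | 1,843,200 | 80 | 70 | 1,824,690 | 330,000 |
| 16 | 3,686,400 | 288 | 141 | 3,675,447 | 980,000 |

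The comparison is strongly asymmetric. GFA at rank 141 is at least as good as rank-4 LoRA on every task, whereas LoRA would need rank at least 989 in every query module to match that GFA on every task. On narrow tasks, (c) raises the guarantee at global rank one to 1,918 examples, while the LoRA values do not change.

LoRA's hardest tasks lie in one module, but a gap persists for tasks spread over the model. If the modules are $d\times d$ and the gradients occupy $a$ input and $a$ output directions in each, (2) bounds its capacity by $2a\sum_ir_i=(a/d)P$.

**Orthogonal bases and conditioning.** General changes of basis can be ill-conditioned. Rotations, which preserve the kernel of full fine-tuning, lose at most a constant factor in worst-case capacity.

**Proposition 4.6** (Rotations suffice)**.** *Suppose all $p_i,q_i$ are divisible by four. For every $T$ and every task of dimension $n$, almost every orthogonal $g\in\Gamma$ satisfies $\operatorname{rank}(T,g\mathcal G)\ge\kappa_T(n)/4$.*

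For GFA, even signed permutations give numerical control. Let $M_j\in\mathbb R^{m\times k}$ be the zero-padded global arrangement of $gG_j$. The tangent kernels of full fine-tuning and of GFA at initialization are

$$\mathbf K=(\langle G_j,G_l\rangle)_{j,l},\qquad\mathbf K_B=(\langle B^\top M_j,B^\top M_l\rangle)_{j,l}.$$

**Theorem 4.7** (Kernel approximation)**.** *Assume (1). Let $g$ consist of independent uniform signed permutation matrices. Independently, let $B$ have independent symmetric entries of variance $1/r$ and magnitude at most $\sqrt{3/r}$. For every task,*

$$\mathbb E\bigl\|\mathbf K^{-1/2}\mathbf K_B\mathbf K^{-1/2}-I\bigr\|\le C(\sqrt\delta+\delta),\qquad\delta=\frac{(n/k_*+L)L^4}{r},\qquad L=\ln(2D),$$

*where $C$ is an absolute constant.*

This covers the standard uniform initialization up to scale. When $m$, $k$, and $k_*$ are comparable, $O(\varepsilon^{-2}(n+\sqrt D)L^5)$ parameters give expected relative spectral error $\varepsilon\le1$. By Corollary 4.2, LoRA needs rank at least $\lfloor\sqrt n\rfloor$ in every module large enough to hold it merely to keep its kernel nonsingular on all tasks.

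## 5 CONCLUSION

In generic bases, an adapter's Young diagrams determine its capacity on every linearized task. The only source of small worst-case capacity is LoRA-like structure in some module, and a reshaped global factorization avoids it at a constant-factor cost in parameters.

These results concern fitting. They do not address generalization, and so do not by themselves explain benchmark gains. They also let the bases vary independently across modules, which is more freedom than the symmetries of a transformer provide. For constant $r$, we prove exact fitting of a number of examples linear in $rk_*$ only for narrow tasks. Removing that restriction remains open.

## REPRODUCIBILITY STATEMENT

No experiments were run. Table 1 follows from Corollary 4.2, Theorem 4.5, and the dimensions and budgets reported by Anonymous (2026).

## REFERENCES

T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. In *SODA*, 2020.

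Anonymous. Global factorized adaptation: Efficient parameter sharing for fine-tuning language models. Submission to ICLR 2027, 2026.

Q. Chen and K. Ye. Bounds for geometric rank in terms of subrank. arXiv:2506.16132, 2025.

X. Chen et al. SuperLoRA: Parameter-efficient unified adaptation for large vision models. In *CVPR Workshops*, 2024.

A. Cohen and G. Moshkovitz. Structure vs. randomness for bilinear maps. In *STOC*, 2021.

H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 37, 1962.

U. Haagerup and G. Pisier. Bounded linear operators between $C^*$-algebras. *Duke Math. J.*, 71, 1993.

R. Howe. Perspectives on invariant theory: Schur duality, multiplicity-free actions and beyond. In *The Schur Lectures*, 1995.

E. Hu et al. LoRA: Low-rank adaptation of large language models. In *ICLR*, 2022.

U. Jang, J. Lee, and E. Ryu. LoRA training in the NTK regime has no spurious local minima. In *ICML*, 2024.

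K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 11, 1983.

G. Kalai, E. Nevo, and I. Novik. Bipartite rigidity. *Trans. Amer. Math. Soc.*, 368, 2016.

C. Li, H. Farkhoor, R. Liu, and J. Yosinski. Measuring the intrinsic dimension of objective landscapes. In *ICLR*, 2018.

X. Li, Z. Sha, C. Yang, and D. Shi. A categorical atlas of parameter-efficient fine-tuning: Cones, orbits, and gauges. arXiv:2610.12728, 2026.

S. Malladi, A. Wettig, D. Yu, D. Chen, and S. Arora. A kernel-based view of language model fine-tuning. In *ICML*, 2023.

R. Pagh. Compressed matrix multiplication. *ACM Trans. Comput. Theory*, 5, 2013.

J. Park. Rethinking the rank threshold for LoRA fine-tuning. arXiv:2605.03724, 2026.

M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 164, 1999.

Q.-M. Shao. A comparison theorem on moment inequalities between negatively associated and independent random variables. *J. Theoret. Probab.*, 13, 2000.

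T. Tao. A symmetric formulation of the Croot–Lev–Pach–Ellenberg–Gijswijt capset bound. Blog post, 2016.

J. Tropp. The expected norm of a sum of independent random matrices: An elementary approach. In *High Dimensional Probability VII*, 2016.

Y. Zeng and K. Lee. The expressive power of low-rank adaptation. In *ICLR*, 2024.

## A THE LARGEST COMMON SHAPE

We use skew Howe duality in the following form (Howe, 1995, Section 4.1). In characteristic zero, the $\mathrm{GL}_p\times\mathrm{GL}_q$ representation $\Lambda^t(\mathbb F^p\otimes\mathbb F^q)$ is a direct sum of pairwise nonisomorphic, absolutely irreducible representations. They are indexed by the Young diagrams of size $t$ in $[p]\times[q]$, and each is generated by the wedge of the matrix units in its diagram.

**Proof of Theorem 4.1.** Taking tensor products over the modules gives

$$\Lambda^t\mathcal W=\bigoplus_{|\lambda|=t}H_\lambda,$$

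where the $H_\lambda$ are pairwise nonisomorphic irreducible $\Gamma$-representations and $H_\lambda$ is generated by the line $\Lambda^t\mathcal E_\lambda$. Every subrepresentation is therefore a sum of some of the $H_\lambda$.

Give $\Lambda^t\mathcal W$ the inner product

$$\langle X_1\wedge\dots\wedge X_t,\ Y_1\wedge\dots\wedge Y_t\rangle=\det(\langle X_j,Y_l\rangle).$$

The group $\Gamma$ is closed under transposition, so orthogonal complements of subrepresentations are subrepresentations. Hence the $H_\lambda$ are mutually orthogonal.

Let $[T]$ be the subrepresentation generated by $\Lambda^tT$. By the minor criterion for rank, $\operatorname{rank}(T,g\mathcal G)\ge t$ exactly when $\Lambda^tT$ is not orthogonal to $g\Lambda^t\mathcal G$. Using transposition again,

$$\operatorname{cap}(T,\mathcal G)\ge t\iff[T]\not\perp[\mathcal G].$$

Taking $\mathcal G=\mathcal E_\lambda$ shows that $H_\lambda\subseteq[T]$ exactly when $T$ carries $\lambda$. So $[T]\not\perp[\mathcal G]$ exactly when both spaces carry a common shape of size $t$, which proves the formula.

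For each $\lambda\in\operatorname{Sh}(\Phi)$, some analytic minor that certifies $\lambda\in\operatorname{Sh}(T_\theta)$ is nonzero at one $\theta$, hence at almost every $\theta$. There are finitely many shapes, so $\operatorname{Sh}(T_\theta)=\operatorname{Sh}(\Phi)$ almost everywhere, and the formula extends to $\Phi$. The formula gives the "if" part of the comparison. Testing on the tasks $\mathcal E_\lambda$ gives the converse. □

**Lemma A.1.** *If $T_i\subseteq U\otimes\mathbb R^{q_i}+\mathbb R^{p_i}\otimes V$ with $\dim U<a$ and $\dim V<b$, then no shape carried by $T$ contains the cell $(a,b)$ in module $i$.*

*Proof.* Such a shape contains the $a\times b$ rectangle. Every translate of its space contains a nonzero $u\otimes v$ with $u\perp U$ and $v\perp V$, and this matrix is orthogonal to $T$. □

**Proof of Corollary 4.2.** A subshape of a carried shape is carried. Together with Lemma A.1, this gives $\operatorname{Sh}(\mathcal E_\lambda)=\{\mu:\mu\subseteq\lambda\}$. By Theorem 4.1 with $T=\mathcal W$, a task of dimension $n$ carries some $\lambda$ of size $n$. Then $\operatorname{Sh}(\mathcal E_\lambda)\subseteq\operatorname{Sh}(\mathcal G)$, so $\operatorname{cap}(T,\mathcal G)\ge\operatorname{cap}(T,\mathcal E_\lambda)$ for every $T$.

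At full-rank factors, the tangent space of LoRA is a translate of $\mathcal E_\lambda$ with $\lambda^i=\{(x,y):\min(x,y)\le r_i\}$. The smallest diagram outside this one is the square of side $r_i+1$. □

## B THE INVERSE THEOREM

Define the bilinear map $S_i:\mathbb R^{p_i}\times\mathbb R^{q_i}\to T^*$ by $S_i(u,v)(X)=u^\top X_iv$. For sets of vectors, $S_i(\cdot,\cdot)$ denotes the span of the values. Since invertible matrices are dense and rank is lower semicontinuous,

$$\operatorname{cap}(T,\mathcal E_\lambda)=\max\ \dim\operatorname{span}\{S_i(u^i_x,v^i_y):i\le N,\ (x,y)\in\lambda^i\},\tag{4}$$

where the maximum is over all choices of vectors.

We use the following fact twice. If a smooth family of linear maps $F(z)$ has locally constant rank, then every directional derivative $F'$ satisfies

$$F'(\ker F)\subseteq\operatorname{im}F.\tag{5}$$

Indeed, a kernel vector extends to a smooth family $c(z)$ of kernel vectors, and $F'c=-Fc'$.

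**Lemma B.1** (Rectangles)**.** *Let $h$ be the capacity of $T$ on the $a\times b$ rectangle in module $i$. If $h\le ab/2$, then that module has a cover for which (2) is at most $4h$.*

*Proof.* Drop the module index.

*Step 1: control many entire rows.* For vectors $u_1,\dots,u_a$ and $v_1,\dots,v_b$, put

$$W_j=S(\{u_1,\dots,u_a\},\{v_1,\dots,v_j\}).$$

Choose generic vectors, so that all $\dim W_j$ are maximal and locally constant. Since $\dim W_b=h$, some $j$ has

$$s:=\dim W_j-\dim W_{j-1}\le h/b\le a/2.$$

The space

$$\mathcal N(u)=\Bigl\{c\in\mathbb R^a:S\Bigl(\sum_xc_xu_x,v_j\Bigr)\in W_{j-1}\Bigr\}$$

has dimension $a'=a-s\ge a/2$. It consists of the last columns of the arrays in the kernel of $C\mapsto\sum_{x\le a,\,y\le j}C_{xy}S(u_x,v_y)$. Apply (5) to this map while varying $v_j$. We obtain

$$S\Bigl(\sum_xc_xu_x,\mathbb R^q\Bigr)\subseteq W_j\qquad\text{for all }c\in\mathcal N(u).\tag{6}$$

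With the $v_y$ fixed, this holds for all $u$ in a neighborhood, on which $\mathcal N(u)$ varies smoothly.

After relabeling and shrinking the neighborhood, $\mathcal N(u)$ has a basis $e_x+\sum_{y>a'}c_{xy}(u)e_y$, for $x\le a'$, with smooth coefficients. Freeze $u_{a'+1},\dots,u_a$ and set

$$z_x=u_x+\sum_{y>a'}c_{xy}(u)u_y\qquad(x\le a').$$

The differential of $(u_x)_{x\le a'}\mapsto(z_x)_{x\le a'}$ is the identity plus a map of rank at most $sa'$. Its image $\mathcal D\subseteq(\mathbb R^p)^{a'}$ thus has codimension at most $sa'$. By (6), the spaces $Y_x=S(\{z_1,\dots,z_x\},\mathbb R^q)$ have dimension at most $h$ throughout the neighborhood.

*Step 2: pass to linear spaces.* Move to a point of the neighborhood maximizing $\sum_x\dim Y_x$. By lower semicontinuity, every $\dim Y_x$ is locally constant there. At this point define

$$U_x=\{\delta_x:\delta\in\mathcal D,\ \delta_1=\dots=\delta_{x-1}=0\},\qquad V_x=\{v:S(z_x,v)\in Y_{x-1}\}.$$

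Then $\sum_x\operatorname{codim}U_x=\operatorname{codim}\mathcal D\le sa'$ and $\sum_x\operatorname{codim}V_x=\dim Y_{a'}\le h$.

Each $v\in V_x$ is the last entry of a kernel vector of $(w_1,\dots,w_x)\mapsto\sum_{y\le x}S(z_y,w_y)$. Apply (5) in a direction whose image $\delta\in\mathcal D$ has $\delta_1=\dots=\delta_{x-1}=0$. This gives $S(\delta_x,v)\in Y_x$, so $\dim S(U_x,V_x)\le h$ for every $x$. By averaging, some $x$ satisfies

$$b\operatorname{codim}U_x+a\operatorname{codim}V_x\le bs+ah/a'\le3h.$$

The matrices of $T_i$ that vanish as bilinear forms on $U_x\times V_x$ have codimension at most $h$ in $T_i$. They lie in $U_x^\perp\otimes\mathbb R^q+\mathbb R^p\otimes V_x^\perp$. Taking $Q$ to be a complement of them in $T_i$ completes the cover. □

**Proof of Theorem 4.3.** For the upper bound, take any task of dimension $n$ inside the rectangle that attains $\operatorname{cut}_T(n)$.

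For the lower bound, let $H$ be the least capacity of $T$ on a rectangle of area at least $n$ in any module. Lemma B.1 gives $H\ge\min\{n,\operatorname{cut}_T(n)\}/4$. Fix a shape $\lambda$ of size $n$ and put $w=\operatorname{cap}(T,\mathcal E_\lambda)$. By Corollary 4.2, it suffices to show $w\ge H/129$. We may assume $w\le H$.

In each module, consider the coordinatewise maximal pairs $(s,t)$ of nonnegative integers with $(2^s,2^t)\in\lambda^i$. Distinct maximal pairs differ in both coordinates, and their boxes $[1,2^{s+1})\times[1,2^{t+1})$ cover $\lambda^i$. Let $J_s$ be the set of integers in $(2^{s-1},2^s]$. The rectangles $J_s\times J_t$ of the maximal pairs lie in $\lambda$, share no row or column, and have total area at least $n/16$.

We choose the vectors in (4) for these rectangles one rectangle at a time. Let $W$ be the span obtained so far, so $\dim W\le w$, and suppose the next rectangle is $\alpha\times\beta$. Increasing its sides one unit at a time gives an $a\times b$ rectangle in the same module with $n\le ab\le2n$. Optimal vectors for this larger rectangle span at least $H-w$ dimensions modulo $W$. It splits into at most

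$$\lceil a/\alpha\rceil\lceil b/\beta\rceil\le8n/(\alpha\beta)$$

blocks of size at most $\alpha\times\beta$. The vectors of one block therefore add at least $(H-w)\alpha\beta/(8n)$ dimensions to $W$, and we use them for the current rectangle. Summing over the rectangles gives $w\ge(H-w)/128$. □

**Proof of Corollary 4.4.** Fix a cover, and let $\Pi_U,\Pi_V$ be the orthogonal projections onto $U,V$. The span of the $X_l$ meets $U\otimes\mathbb R^{q_i}+\mathbb R^{p_i}\otimes V$ in dimension at least $K-\dim Q$. Hence

$$K-\dim Q\le\sum_l\bigl(\|\Pi_UX_l\|_F^2+\|X_l\Pi_V\|_F^2\bigr)\le\gamma K\Bigl(\frac{\dim U}{p_i}+\frac{\dim V}{q_i}\Bigr).$$

Either $\dim Q\ge K/2$, or $b\dim U+a\dim V\ge ab(\dim U/p_i+\dim V/q_i)\ge n/(2\gamma)$. Taking traces in the hypothesis shows $\gamma\ge1$, and Theorem 4.3 applies. □

## C THE CAPACITY OF GFA

Cell $(x,y)$ of module $i$ lies in global column $xq_i+y$ modulo $k$, up to a module offset. Condition (1) therefore gives the following property:

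> (∗) Two cells of one module in the same global column lie in different module rows and different module columns.

We use standard facts about negative association (Joag-Dev & Proschan, 1983). The values of a uniform random permutation are negatively associated. The property is preserved by independent unions and by taking nonincreasing functions of disjoint sets of variables. Moreover, the expectation of a convex function of a sum of negatively associated variables is at most its value for independent variables with the same marginals (Shao, 2000, Theorem 1).

**Proof of (3).** By Corollary 4.2, it suffices to treat $\mathcal G=\mathcal E_\lambda$. Choose independent uniform row and column permutations $\pi_i,\sigma_i$, and mark cell $(x,y)$ of module $i$ when $(\pi_i(x),\sigma_i(y))\in\lambda^i$. The marked cells span a translate of $\mathcal E_\lambda$.

Let $X_s$ count the marked cells in global column $s$. Each column of $A$ controls one global column, and every $r$ rows of $B$ are independent. Thus

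$$\operatorname{cap}(T_B,\mathcal E_\lambda)\ge\sum_s\min\{X_s,r\}.$$

Since $\lambda^i$ is a Young diagram, the marking indicator is nonincreasing in $\pi_i(x)$ and $\sigma_i(y)$. By (∗), the indicators in column $s$ depend on disjoint variables, so they are negatively associated. A Bernoulli variable is dominated in convex order by the Poisson variable of the same mean, and this order is preserved under independent sums. With $t_s=\mathbb EX_s$, we get

$$\mathbb E\min\{X_s,r\}\ge\varphi(t_s),\qquad\varphi(t)=\mathbb E\min\{Z_t,r\}.$$

Module $i$ has at most $\lceil p_iq_i/k\rceil$ cells in each global column, so $t_s\le n/k_*$. Also $\sum_st_s=n$. The function $\varphi$ vanishes at zero and is concave, because $\varphi'(t)=\Pr(Z_t<r)$. Therefore

$$\sum_s\varphi(t_s)\ge\sum_st_s\,\frac{\varphi(n/k_*)}{n/k_*}=k_*\varphi(n/k_*).$$

Finally, write $Z_t$ as a sum of $r$ independent copies of $Z_{t/r}$. Counting the nonzero summands gives $\varphi(t)\ge r(1-e^{-t/r})$. □

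**Proof of Theorem 4.5(a) and (b).** Put $t=n/k_*$. By (3), the nonnegative integer $n-\operatorname{cap}(T_B,\mathcal G)$ is at most $k_*\mathbb E(Z_t-r)_+$. It suffices to make this less than one. For (a), use

$$\mathbb E(Z_t-r)_+\le\mathbb E\binom{Z_t}{r+1}=\frac{t^{r+1}}{(r+1)!}.$$

For (b), write $t=(1-\varepsilon)r$, where $\varepsilon\ge0$ and $\varepsilon^2r\ge2\ln(rk)$. The Chernoff bound gives

$$k_*\mathbb E(Z_t-r)_+<k_*\mathbb E[Z_t\mathbf 1_{Z_t>r}]=n\Pr(Z_t\ge r)\le ne^{-\varepsilon^2r/2}\le\frac n{rk}\le1.\qquad\square$$

Part (c) uses a lemma that turns one dependency into many. Let $2\mu$ be the shape obtained by replacing each cell of $\mu$ by a $2\times2$ block.

**Lemma C.1** (Doubling)**.** *If $\mu$ is a minimal shape not carried by $T$, and $2\mu$ fits in the modules, then $\operatorname{cap}(T,\mathcal E_{2\mu})\le3|\mu|$.*

*Proof.* For generic vectors, the values in (4) indexed by $\mu$ are dependent, and removing any corner cell makes them independent. So they satisfy a unique relation up to scale, whose coefficient at every corner is nonzero.

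We claim that removing any cell $(x,y)$ generically leaves an independent family. Choose a corner $(x',y')\ge(x,y)$ in the same module. Replace $u_{x'}$ by $u_{x'}+\alpha u_x$ if $x'\ne x$, and $v_{y'}$ by $v_{y'}+\beta v_y$ if $y'\ne y$. In the new vectors, the relation is still supported on $\mu$. Its coefficient at $(x,y)$ is a polynomial in $(\alpha,\beta)$ whose leading coefficient is, up to sign, the old coefficient at $(x',y')$. For suitable small $\alpha,\beta$, the relation is still unique and involves $(x,y)$. The other values are then independent, which proves the claim. Thus, generically, each value lies in the span of the others.

Now take two generic copies $u_x,u'_x$ and $v_y,v'_y$ of all vectors. The values indexed by $2\mu$ are the four combinations at each cell of $\mu$. For a cell $(x,y)$, apply the preceding conclusion with only $u_x$ and $v_y$ replaced by their primed copies. It puts $S_i(u'_x,v'_y)$ in the span of values that involve at most one primed vector. There are $3|\mu|$ such values. □

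**Proof of Theorem 4.5(c).** The task carries a shape $\lambda$ of size $n$. By Lemma A.1, $\lambda^i$ has at most $p_i/2$ rows and $q_i/2$ columns. By Theorem 4.1, it suffices to show that $T_B$ carries $\lambda$.

Otherwise, choose a minimal uncarried $\mu\subseteq\lambda$ and put $z=4|\mu|/(rk_*)\le0.6$. Since $(1-e^{-z})/z>3/4$ on $(0,0.6]$, inequality (3) gives $\operatorname{cap}(T_B,\mathcal E_{2\mu})>3|\mu|$. This contradicts Lemma C.1. □

## D ORTHOGONAL BASES

We use Borel's fixed point theorem: a connected solvable linear algebraic group acting on a nonempty complex projective variety has a fixed point.

**Proof of Proposition 4.6.** It suffices to treat special orthogonal matrices, since a fixed reflection can be absorbed into the task. Extend the inner product bilinearly to $\mathbb C$. For a complex subspace $F$, let $\rho(F)$ be the maximum of $\operatorname{rank}(T,gF)$ over complex special orthogonal changes of basis. The real group is connected and Zariski dense in the complex one, so almost every real $g$ attains $\rho(\mathcal G)$. Each set $\{F:\rho(F)\le t\}$ is closed and invariant in the Grassmannian.

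In $\mathbb C^p$ put $f_a^\pm=e_{2a-1}\pm\sqrt{-1}\,e_{2a}$. The group $\mathrm{GL}_{p/2}(\mathbb C)$ embeds in $\mathrm{SO}_p(\mathbb C)$, acting in the standard way on the $f_a^+$ and dually on the $f_a^-$. Apply Borel's theorem to the product of its upper triangular subgroups, over both sides of all modules. The orbit closure of $\mathcal G$ contains a fixed subspace $F$, and $\rho(F)\le\rho(\mathcal G)$.

Diagonal matrices act on the vectors $f_a^\pm\otimes f_b^\pm$ of all modules by distinct characters, so $F$ is spanned by $n$ of them. For each module and pair of signs, triangular invariance makes their indices a Young diagram, after reversing the order on each minus side. Keep the largest of the four diagrams in each module. This gives a shape $\mu$ with $|\mu|\ge n/4$.

For each pair of signs, let $F^{\pm\pm}$ be spanned by the vectors $f_a^\pm\otimes f_b^\pm$ with $(a,b)\in\mu^i$, over all $i$. Reversing the indices is special orthogonal. So is exchanging all $f_a^+$ with $f_a^-$, because the dimensions are divisible by four. Thus $\rho(F^{\pm\pm})\le\rho(F)$. The four spaces sum to the complexification of $\mathcal E_{2\mu}$.

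Upper triangular matrices preserve $\mathcal E_{2\mu}$, so QR factorization gives $\operatorname{cap}(T,\mathcal E_{2\mu})=\rho(\mathcal E_{2\mu})$. Since $\kappa_T$ is nondecreasing,

$$\kappa_T(n)\le\operatorname{cap}(T,\mathcal E_{2\mu})\le4\rho(F)\le4\rho(\mathcal G).\qquad\square$$

## E KERNEL APPROXIMATION

We use the matrix Khintchine inequality (see Tropp, 2016). For fixed $d_1\times d_2$ matrices $F_j$ and independent uniform signs $\xi_j$,

$$\mathbb E\Bigl\|\sum_j\xi_jF_j\Bigr\|^2\le C\ln(d_1+d_2)\max\Bigl\{\Bigl\|\sum_jF_jF_j^\top\Bigr\|,\Bigl\|\sum_jF_j^\top F_j\Bigr\|\Bigr\}.\tag{7}$$

The two terms are the squared norms of the horizontal and vertical concatenations of the $F_j$. All dimensions below are polynomial in $D$, and $C$ may change between lines.

**Proof of Theorem 4.7.** By linearity, we may assume that the $G_j$ are orthonormal. For a cell $c$, let $\gamma_c\in\mathbb R^n$ collect their entries at $c$ after the permutations and before the signs. Then $\sum_c\gamma_c\gamma_c^\top=I$ and $\|\gamma_c\|\le1$.

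*Step 1: permutations.* Let $\ell_s$ be the sum of $\|\gamma_c\|^2$ over global column $s$, and let $w_i$ be the same sum over module $i$, so $\sum_iw_i=n$. Any $j$ cells of module $i$ in column $s$ have distinct rows and columns, by (∗). The falling factorial satisfies $(p)_j\ge(p/e)^j$. The expected product of their values $\|\gamma_c\|^2$ is therefore at most

$$\frac{w_i^j}{(p_i)_j(q_i)_j}\le\Bigl(\frac{e^2w_i}{p_iq_i}\Bigr)^j.$$

Use $e^z\le1+(e-1)z$ on $[0,1]$, expand the product, and note that $e^2(e-1)<13$. Independence of the modules gives

$$\mathbb Ee^{\ell_s}\le\prod_i\Bigl(1+\frac{13w_i}{p_iq_i}\Bigr)^{\lceil p_iq_i/k\rceil}\le e^{13n/k_*}.$$

Hence $\mathbb E\max_s\ell_s\le13n/k_*+\ln k$.

*Step 2: signs.* A cell $c$ has a global position $(x,s)$, a module row $a$, and a module column $b$, where $a$ and $b$ include the module index. Let $F_x\in\mathbb R^{n\times k}$ have column $s$ equal to $\xi_a\xi'_b\gamma_c$, where $\xi,\xi'$ are the signs of $g$, with zeros for padding. Then $\sum_xF_xF_x^\top=I$. Let $Y$ be the vertical concatenation of the $F_x$.

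Apply (7) to $Y$, first in $\xi$ and then in $\xi'$. This bounds $\mathbb E_{\xi,\xi'}\|Y\|^2$ by $CL^2$ times the sum of the squared norms of four matrices

$$R=\sum_c(e_{\operatorname{row}(c)}\otimes\gamma_c)\,e_{\operatorname{col}(c)}^\top.$$

Here the label $\operatorname{row}(c)$ contains $x$, the label $\operatorname{col}(c)$ contains $s$, and each of $a,b$ is assigned to one of the two labels.

If $\operatorname{col}(c)$ contains $a$ or $b$, it determines $c$ by (∗). Then $RR^\top$ is block diagonal, with blocks that are partial sums of $\sum_c\gamma_c\gamma_c^\top$, so $\|R\|\le1$. In the remaining case, $\operatorname{row}(c)$ determines $c$, and $R^\top R=\operatorname{diag}(\ell_s)$. By Step 1,

$$\mathbb E\|Y\|^2\le CL^2(n/k_*+L).\tag{8}$$

*Step 3: the factor $B$.* Fix $g$, and put $H_t=\sqrt r\sum_xB_{xt}F_x$ for $t\le r$. These matrices are independent, $\mathbb EH_tH_t^\top=I$, and $\mathbf K_B=r^{-1}\sum_tH_tH_t^\top$. Condition on the magnitudes of the entries of $B$ and apply (7) to $\operatorname{diag}(H_1,\dots,H_r)$. This gives

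$$\mathbb E_B\max_t\|H_t\|^2\le\nu:=CL(1+\|Y\|^2).$$

Let $\epsilon=\mathbb E_B\|\mathbf K_B-I\|$. Symmetrization, (7), and the Cauchy–Schwarz inequality give

$$\epsilon\le\frac{C\sqrt L}{r}\,\mathbb E_B\Bigl[\max_t\|H_t\|\,\Bigl\|\sum_tH_tH_t^\top\Bigr\|^{1/2}\Bigr]\le C\sqrt{\frac{L\nu}{r}}\sqrt{1+\epsilon}.$$

Thus $\epsilon\le C(\sqrt{L\nu/r}+L\nu/r)$. By (8), $\mathbb E_g[L\nu/r]\le C\delta$, and Jensen's inequality completes the proof. □
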